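# Recovery Principle for Embedded Minima of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss landscape of a wide deep neural network (DNN) contains the critical points of all narrower ones, and this has been proposed as a reason why wide networks generalize. However, a wide network also has global minima that overfit, and these can accumulate at an embedded minimum. We determine how many samples rule this out, for tanh networks of every depth. The answer is bounded independently of the width.

Let the target have depth $L$ and $P$ parameters, with input dimension and hidden widths equal to a large number $r$. With about $(L+1)P/2$ generic samples, unregularized gradient flow on every wider network recovers the target exactly from an open set of initializations. With fewer than about $LP/2$ samples, no representation of the target in a sufficiently wide network is stable. For the minimum obtained by splitting all neurons evenly, the threshold grows with the width and then saturates at the number of paths in the target, about $r^L$, up to an additive $O(Lr^3)$. Beyond this sample size, we prove a local generalization bound and a convergence rate with constants independent of the width.

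## 1 Introduction

A basic question in deep learning is why a network with far more parameters than samples can generalize. The embedding principle of Zhang, Zhang, Luo and Xu [17] suggests an answer. Splitting neurons maps a minimum of a narrow network to a critical point of any wider network, with the same output function. A wide network that ends its training at such a point should therefore have a small effective capacity.

This argument needs a further step. Training does not start exactly on an embedded minimum, and near it the additional neurons move independently. A network wider than the sample size can use them to fit the data by a wrong function. One has to know whether such overfitting minima accumulate at the embedded one. This is the local recovery problem of Luo, Zhang and Zhang [12], who solved it for two-layer networks with sample sizes that grow with the width.

In this work we treat every depth and remove the dependence on the width.

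***Recovery principle**: once the sample size exceeds a number determined by the narrow target network, its positively embedded minima attract gradient flow to the exact target, in all wider networks.*

We also estimate this number from both sides. In a deep network it is not the parameter count of the target. The first stable minima appear at roughly the parameter count of the target *with all skip connections added*. All positively embedded minima become stable at the number of *paths* of the target, up to an explicit second-order term.

Two mechanisms give these results. At first order, the copies of a neuron can send different signals to the next layer. This frees one coefficient for each path of the target, and further width frees nothing more. At second order, the spread of the copies enters through sums of squares. These cannot cancel, so they control all higher-order terms uniformly in the width.

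## 2 Related works

Neuron splitting and the resulting critical sets are studied in [9, 13, 17, 18]. Zhang et al. [19] show that the *linearization* of a wide DNN at a suitable point can recover a narrow target from at most $P$ samples. For the nonlinear model, [12] proves separation of the target from other global minima in two-layer networks, with width-dependent sample sizes. Grohs and Trödler [10] prove full Jacobian rank and stable sampling for deep tanh networks at parameters without redundant neurons, extending Fukumizu [8]. Our results concern arbitrarily many redundant neurons. Randomly drawn interpolators of a narrow target are studied in [3, 16].

Several of our tools have precedents. The use of positive weights to prevent second-order cancellation is known for mixtures and two-layer models [4, 5, 15, 20]. Lemma 1 belongs to the identifiability theory of tanh networks [7, 10, 14], and we claim no novelty for its first-order consequences. Proposition 2 is a weighted form of weak quasi-convexity [11], with weights suggested by the rescaling symmetry of linear networks [6].

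## 3 Main results

### 3.1 Characteristics of the recovery principle

**Assumption.**

(i) Networks are fully connected, with $L\ge2$ layers, biases, scalar output and activation $\sigma=\tanh$.

(ii) The target $f^*$ is given by an *irreducible* network of widths $m_0=d,m_1,\dots,m_L=1$. This means that hidden neurons are nonconstant, are distinct up to sign within each layer, and each have a nonzero outgoing weight.

(iii) The data are $S=\{(x_a,f^*(x_a))\}_{a=1}^n$, with $x_a\in\Omega=[-1,1]^d$. The loss is the squared loss.

Every network with nonconstant output becomes irreducible after merging and deleting neurons. "Almost every $S$" refers to Lebesgue measure on $\Omega^n$. In all results, one null set serves for all widths.

**Definition 1 (stable minimum).** A global minimum $\theta$ is *perfect* if $f_\theta=f^*$. It is *stable* if all global minima in some neighborhood of $\theta$ are perfect.

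The results involve the following numbers, where $c_l=\binom{m_{l-1}+2}{2}$:

$$
P=\sum_{l=1}^L(m_{l-1}+1)m_l,\qquad
N_{\rm path}=\sum_{l=1}^L(m_{l-1}+1)\,m_l\cdots m_L,\qquad
N_{\rm quad}=\sum_{l=1}^{L-1}m_lc_l,
$$

$$
N_-=P+\sum_{1\le l<j<L}m_{l-1}(m_j-1),\qquad
N_+=P+\sum_{1\le l<j<L}(m_{l-1}+1)(m_j-1)+\sum_{l=1}^{L-1}c_l .
$$

**Theorem (local recovery threshold, informal Theorem 4).** *With $N_+$ samples, every wider network has a stable minimum. With fewer than $N_-$ samples, a sufficiently wide network has none.*

**Theorem (width-independent generalization, informal Theorems 1 and 2).** *With $N_{\rm path}+N_{\rm quad}$ samples, the training error controls the test error near every positively embedded minimum, uniformly in the width. Near an equal splitting, gradient flow, gradient descent and stochastic gradient descent recover the target.*

**Theorem (threshold of a given splitting, informal Theorem 3).** *The sample size at which a given splitting pattern first has stable minima is given by an explicit recursion, up to an additive $N_{\rm quad}$. The recursion gives $N_{\rm path}$ when every neuron has sufficiently many copies.*

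**Remark.** If $d=m_1=\dots=m_{L-1}=r\to\infty$ with $L$ fixed, then

$$
N_-\sim\tfrac L2P,\qquad N_+\sim\tfrac{L+1}2P,\qquad N_{\rm path}\sim r^L,\qquad N_{\rm quad}\sim\tfrac{L-1}2r^3 .
$$

In particular, the path threshold is asymptotically exact for $L\ge4$.

### 3.2 A numerical example

Take $d=10$ and five hidden layers of width $10$, so that $P=561$. Theorem 3 gives the following values.

| Splitting pattern | No stable minimum of this pattern if $n<$ | Stable minima exist if $n\ge$ |
|---|---|---|
| One neuron per layer is split, any width $\ge46$ | 1,551 | 1,881 |
| Every neuron has 100 copies (about $4\cdot10^6$ parameters) | 34,221 | 37,521 |
| Every neuron has at least $10^4$ copies | 1,222,221 | 1,225,521 |

By Theorem 4, a sufficiently wide network has no stable minimum of any kind if $n<1{,}461$.

## 4 Preliminaries

### 4.1 Deep neural networks

Let $V_l$ be the $l$-th layer of the target, with $V_L=\{o\}$. Let $V_l^+$ be $V_l$ together with a constant unit. We write $h_u$ for the function computed by unit $u$. It is a coordinate for $u\in V_0$, and it is $1$ for a constant unit. For $v\in V_l$, put

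$$z_v=\sum_{u\in V_{l-1}^+}w_{vu}h_u .$$

For hidden $v$, let $h_v=\sigma(z_v)$ and $g_v=\sigma'(z_v)$. At the output, $f^*=z_o$ and $g_o=1$.

A *path from* $v\in V_l$ is a sequence $\pi=(v_l,\dots,v_L)$ with $v_l=v$ and $v_j\in V_j$. Set

$$
g_\pi=\prod_{j>l}g_{v_j},\qquad w_\pi=\prod_{j>l}w_{v_jv_{j-1}},\qquad \beta_v=\sum_{\pi\text{ from }v}w_\pi g_\pi .
$$

By irreducibility, some path from $v$ has $w_\pi\ne0$. The *path features* are the $N_{\rm path}$ functions $h_ug_vg_\pi$, where $1\le l\le L$, $u\in V_{l-1}^+$, $v\in V_l$, and $\pi$ is a path from $v$. Their span is denoted by $\mathcal P$.

In a general network we write $W_{ij}$, $Z_i$ and $H_i$ for weights, pre-activations and neuron outputs. Biases are weights from constant units. Let $\mathbb F_l$ be the field generated over $\mathbb R$ by the inputs and the neurons of layers $1,\dots,l$. Let $T(\theta)$ be the span of the functions $\partial f_\theta/\partial W_{ij}$.

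### 4.2 Loss function

We write $\|\cdot\|$ for the supremum norm on $\Omega$ and $|\cdot|$ for the Euclidean norm. Put

$$\|F\|_S^2=\frac1n\sum_{a=1}^nF(x_a)^2,\qquad R_S(\theta)=\tfrac12\|f_\theta-f^*\|_S^2 .$$

We use two standard facts.

**(F1)** On a finite-dimensional space $\mathcal W$ of analytic functions, evaluation at almost every $S$ has rank $\min(n,\dim\mathcal W)$. Indeed, some minor of that size is a nonzero analytic function of the inputs.

**(F2)** For every neighborhood $U$ of a zero of $R_S$, the gradient flow $\dot\theta=-\nabla R_S$ started sufficiently near that zero converges to a zero in $U$. This follows from the local Łojasiewicz inequality $|\nabla R_S|\ge cR_S^{\,a}$, with $a<1$, which bounds the trajectory length by $CR_S(\theta(0))^{1-a}$; see [1].

By (F2), a perfect minimum is stable exactly when gradient flow from all nearby initializations converges to perfect minima. If it is not stable, each of its neighborhoods contains an open set of initializations that reach zero loss with a wrong function.

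## 5 Stability of embedded minima

**Definition 2 (splitting and positive embedding).** Given multiplicities $k=(k_v)$, replace each hidden target neuron $v$ by a set $I_v$ of $k_v\ge1$ copies. Inputs, constant units and the output have one copy. For parameters $\theta$ of this wider network, set

$$\xi_{iu}=\sum_{j\in I_u}W_{ij}-w_{vu},\qquad i\in I_v .$$

On the affine space $\mathcal M_k=\{\xi=0\}$, each copy computes the same function as its parent, so $f_\theta=f^*$.

Let $\alpha_j>0$ satisfy $\sum_{j\in I_u}\alpha_j=1$ for every $u$. The *positive embedding* $\theta_\alpha\in\mathcal M_k$ is given by $W_{ij}=\alpha_jw_{vu}$ for $i\in I_v$, $j\in I_u$. It is the *equal splitting* if $\alpha_j=1/k_u$. Define

$$\|\theta-\theta_\alpha\|_\alpha=\max_{i,j}|W_{ij}/\alpha_j-w_{vu}| .$$

Positive embeddings are the multi-step embeddings of [17] with splitting ratios in $(0,1)$.

**Definition 3 (condensed and coherent).** A parameter is *$\varepsilon$-condensed* if $\max|\xi_{iu}|\le\varepsilon$. It is *coherent* if no block $(W_{ij})_{i\in I_v,\,j\in I_u}$ with $u$ hidden contains both a positive and a negative entry.

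**Lemma 1 (independence).** *In any tanh network, let $\Phi_l$ consist of $1$ and the functions $\sigma^{(a)}(Z)$, $a\ge0$. Here $Z$ runs through the distinct nonconstant pre-activations of hidden layer $l$, taken up to sign. Then $\Phi_l$ is linearly independent over $\mathbb F_{l-1}$. So are the products $\phi_l\cdots\phi_{L-1}$ with $\phi_j\in\Phi_j$.*

**Lemma 2 (no cancellation).** *The path features are linearly independent, and every $\beta_v$ is nonzero. Suppose that*

$$A+\sum_{v\text{ hidden}}\ \sum_{\pi\text{ from }v}\sigma''(z_v)g_\pi\psi_\pi=0,$$

*where $A\in\mathcal P$, and $\psi_\pi$ lies in the target's field $\mathbb F_{l-1}$ when $v\in V_l$. Then $A=0$ and all $\psi_\pi=0$.*

For $i\in I_v$, write $g_i=g_v$ and put

$$
\Delta_i=Z_i-z_v,\qquad a_i=\sum_u\xi_{iu}h_u .
$$

For hidden $i$, put $r_i=\sigma(z_v+\Delta_i)-\sigma(z_v)-g_v\Delta_i$. Define backpropagation with the target's gates by $b_o=1$ and $b_j=\sum_iW_{ij}g_ib_i$.

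**Lemma 3 (exact expansion).** *For every $\theta$,*

$$f_\theta-f^*=A+\sum_{j\text{ hidden}}b_jr_j,\qquad\text{where } A=A(\theta):=\sum_ig_ib_ia_i\in\mathcal P .$$

Let $\mathcal Q_k$ be the span of the functions $\sigma''(z_v)\beta_vh_uh_{u'}$, where $v\in V_l$ has $k_v\ge2$ and $u,u'\in V_{l-1}^+$. Its dimension is at most

$$N_{\rm quad}(k):=\sum_{l=1}^{L-1}c_l\cdot\#\{v\in V_l:k_v\ge2\}\le N_{\rm quad}.$$

**Proposition 1 (finite-dimensional approximation).** *There are $\varepsilon_1,C>0$ and a space $\mathcal Q'$ of analytic functions, with $\dim\mathcal Q'\le(L-1)N_{\rm path}^2$, all depending only on the target, such that the following holds for $\varepsilon\le\varepsilon_1$. The estimates*

$$\|f_\theta-f^*-A-B\|\le C\varepsilon\|A+B\|,\qquad \|A\|\le C\|A+B\|$$

*hold*

*(i) for some $B\in\mathcal Q_k$, if $\|\theta-\theta_\alpha\|_\alpha\le\varepsilon$ for a positive embedding $\theta_\alpha$;*

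*(ii) for some $B\in\mathcal Q'$, if $\theta$ is coherent and $\varepsilon$-condensed.*

**Theorem 1 (width-independent generalization).** *For almost every $S$ there are $\varepsilon_0,C>0$, depending only on the target and $S$, such that*

$$\|f_\theta-f^*\|^2\le C\,R_S(\theta)$$

*holds for all multiplicities in each of the following cases:*

*(i) $n\ge N_{\rm path}+N_{\rm quad}$, and $\|\theta-\theta_\alpha\|_\alpha\le\varepsilon_0$ for some positive embedding $\theta_\alpha$;*

*(ii) $n\ge LN_{\rm path}^2$, and $\theta$ is coherent and $\varepsilon_0$-condensed.*

*In particular, for $n\ge N_{\rm path}+N_{\rm quad}$, every positive embedding in every wider network is stable.*

**Proposition 2 (weighted descent inequality).** *Let $n\ge N_{\rm path}+N_{\rm quad}$. For almost every $S$ there are $\tau,\varepsilon_0>0$ with the following property. For every equal splitting $\theta_\alpha$, there is a symmetric matrix $\Lambda$ with spectrum in $[\tau,1]$ such that*

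$$\langle\nabla R_S(\theta),\Lambda(\theta-\theta_\alpha)\rangle\ge R_S(\theta)\qquad\text{whenever }\|\theta-\theta_\alpha\|_\alpha\le\varepsilon_0 .$$

**Theorem 2 (recovery by training).** *Let $n\ge N_{\rm path}+N_{\rm quad}$. For almost every $S$ there are $c,C>0$, depending only on the target and $S$, with the following property. Let $\theta_\alpha$ be any equal splitting, let $K=\max_vk_v$, and initialize at Euclidean distance $s\le c/K$ from $\theta_\alpha$.*

*(i) Gradient flow satisfies $\|f_{\theta(t)}-f^*\|^2\le Cs^2/t$.*

*(ii) Gradient descent with step $0<\eta\le c/K$ satisfies $\sum_{t\ge0}\|f_{\theta_t}-f^*\|^2\le Cs^2/\eta$.*

*(iii) Stochastic gradient descent with the same step and independent uniform sampling satisfies $\|f_{\theta_t}-f^*\|\to0$ with probability at least $1-(Ks/c)^2$.*

For given multiplicities, define

$$
D_L=1,\qquad D_l=\sum_{v\in V_l}\min(k_v,D_{l+1}),\qquad N(k)=\sum_{l=1}^L(m_{l-1}+1)D_l .
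$$

**Theorem 3 (threshold of a given splitting).** *For almost every $S$ and every $k$:*

*(i) if $n\ge N(k)+N_{\rm quad}(k)$, then $\mathcal M_k$ contains stable minima arbitrarily close to the equal splitting;*

*(ii) if $n<N(k)$, then no point of $\mathcal M_k$ is stable.*

If every $k_v$ equals $K$, then $D_l=m_l\min(K,m_{l+1}\cdots m_L)$. Thus $N(k)\le KP$, and $N(k)=N_{\rm path}$ for large $K$. The sample size in Theorem 1(i) therefore cannot be lowered below $N_{\rm path}$.

**Theorem 4 (local recovery threshold).** *Put $\bar D_l=1+\sum_{j=l}^{L-1}(m_j-1)$. For almost every $S$:*

*(i) If $n\ge N_+$, every network of depth $L$ that is at least as wide as the target has a stable minimum. Hence gradient flow recovers $f^*$ exactly with positive probability under any initialization with an everywhere positive density.*

*(ii) If $n<N_-$, no network of depth $L$ whose hidden widths all exceed $N_-\bar D_1$ has a stable minimum.*

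**Remark (the role of signs).** Suppose a neuron $v$ of the last hidden layer has $k_v\ge n+2$ copies. Starting from the equal splitting, transfer the output weights of $n+1$ copies to another copy, and shift their biases by distinct small amounts. These $n+1$ neurons are linearly dependent on $S$, but independent as functions by Lemma 1. Suitable arbitrarily small output weights then give an imperfect global minimum at distance $O(n/k_v)$. So condensation without coherence does not suffice in Theorem 1(ii). For fixed $n$, the radius in Theorem 2 also has the optimal order in $K$.

## 6 Conclusion and discussion

An embedded minimum has an effective capacity that stays bounded as the width grows. This supports the explanation of generalization proposed in [17], with two corrections. The signs of the splitting matter. In a deep network, the distribution of the additional neurons also matters, and it can change the required sample size from quadratic to exponential in the depth.

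The results are local. We do not show that standard initialization reaches these neighborhoods with high probability. The lower bounds exclude stable minima, but they do not show that recovery has probability zero. The constants are not explicit, and the second-order terms leave a gap between the bounds that is significant when the input dimension is much larger than the hidden widths. A natural next question is which multiplicities and signs are selected by training from small initialization.

## A Appendix

All $O(\cdot)$ estimates are uniform on $\Omega$. Their constants never depend on $k$ or $\alpha$.

### A.1 Independence

We use Ax's theorem [2, Theorem 3] in the following form. If real analytic functions $y_1,\dots,y_N$ on $\mathbb R^d$ are linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{tr.deg}_{\mathbb R}\mathbb R(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})\ge N+\operatorname{rank}(\partial y_i/\partial x_j).$$

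**Proof of Lemma 1.** We use induction on $l$. Let $Y_j$ be the rational span, modulo constants, of the pre-activations of layer $j$.

The sum $Y_1+\dots+Y_l$ is direct. Indeed, for $2\le j\le l$, the pre-activations of layers before $j$ lie in $\mathbb F_{j-2}$. By the induction hypothesis, no nonconstant linear combination of neurons of layer $j-1$ lies in that field.

Choose a basis of each $Y_j$, $j\le l$, such that every $2Z$ in layer $j$ is an integer combination of that basis plus a constant. Add $d$ linearly independent linear forms, chosen so that the whole list $y_1,\dots,y_N$ remains rationally independent modulo constants. Since $\sigma(Z)=1-2/(1+e^{2Z})$, every $y_i$ lies in $\mathbb R(x,e^{y_1},\dots,e^{y_N})$. By Ax's theorem, the $N+d$ generators of this field are algebraically independent.

In particular, the exponentials $t_1,\dots,t_s$ of the basis of $Y_l$ are algebraically independent over $\mathbb F_{l-1}$. The elements of $\Phi_l$ lie in $\mathbb R(t_1,\dots,t_s)$. It therefore suffices to prove that these rational functions are independent over $\mathbb R$.

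Substitute $t_i=t^{\nu_i}$ for a generic integer vector $\nu$. Replace $Z$ by $-Z$ where necessary, which changes $\sigma^{(a)}(Z)$ only by a sign. Each $e^{2Z}$ then becomes $c_Zt^{n_Z}$, where $c_Z>0$, $n_Z\ge1$, and the pairs $(c_Z,n_Z)$ are distinct. The function $\sigma^{(a)}$ is a polynomial of degree $a+1$ in $\sigma$. So $\sigma^{(a)}(Z)$ has poles exactly where $c_Zt^{n_Z}=-1$, each of order $a+1$.

In a nontrivial linear relation, choose an occurring $Z$ with the largest $n_Z$. The point $c_Z^{-1/n_Z}e^{\sqrt{-1}\,\pi/n_Z}$ is not a pole for any other occurring $Z'$. Its argument is too small if $n_{Z'}<n_Z$, and its modulus is wrong if $n_{Z'}=n_Z$. The pole of highest order at this point cannot cancel, a contradiction.

The statement about products follows by applying the first statement successively in layers $L-1,\dots,l$, because $\Phi_j\subset\mathbb F_j$. ∎

**Proof of Lemma 2.** Each path feature is a product $\phi_1\cdots\phi_{L-1}$ multiplied by $1$ or by an input coordinate. Different features give different such pairs, so they are independent by Lemma 1. The $g_\pi$ for paths from a fixed $v$ are also independent. Since some $w_\pi$ is nonzero, $\beta_v\neq0$.

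Suppose the stated relation has a nonzero $\psi_\pi$. Choose one whose starting neuron $v$ lies in the highest possible layer $l$. Expand the relation in the products $\phi_l\cdots\phi_{L-1}$ over $\mathbb F_{l-1}$. Neither $A$ nor the terms starting in lower layers have a factor $\sigma''$ in layer $l$. So the coefficient of $\sigma''(z_v)g_\pi$ is $\psi_\pi$, which contradicts Lemma 1. ∎

By equivalence of norms, if the $\psi_\pi$ range over fixed finite-dimensional spaces of analytic functions in these fields, then

$$\|A\|+\sum_\pi\|\psi_\pi\|\le C\Big\|A+\sum_{v,\pi}\sigma''(z_v)g_\pi\psi_\pi\Big\|. \tag{1}$$

### A.2 Finite-dimensional approximation

**Proof of Lemma 3.** For hidden $j\in I_u$ we have $H_j-h_u=g_j\Delta_j+r_j$. Hence

$$\Delta_i=a_i+\sum_{j\text{ hidden}}W_{ij}(g_j\Delta_j+r_j). \tag{2}$$

Multiply by $g_ib_i$ and sum over all $i$ in layers $1,\dots,L$. The terms $g_jb_j\Delta_j$ with $j$ hidden cancel, leaving the stated formula for $\Delta_o=f_\theta-f^*$. For $i\in I_v$, the function $b_i$ is a linear combination of the $g_\pi$ with $\pi$ from $v$. Thus $A\in\mathcal P$. ∎

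**Proof of Proposition 1(i).** Write $W_{ij}=\alpha_j(w_{vu}+\omega_{ij})$, with $|\omega_{ij}|\le\varepsilon$. Let $\mathbb E_v$ denote the $\alpha$-weighted average over $I_v$. Decompose each block uniquely as

$$\omega_{ij}=\mu_{vu}+p_{iu}+q_{vj}+\gamma_{ij}, \tag{3}$$

where $p$ and $q$ have average zero, and $\gamma$ has average zero in each index. All four terms are $O(\varepsilon)$, and $\xi_{iu}=\mu_{vu}+p_{iu}$. Put

$$\kappa=\max|\mu_{vu}|,\qquad \rho^2=\sum_{i,u}\alpha_i|p_{iu}|^2 .$$

Both $\kappa$ and $\rho$ are $O(\varepsilon)$.

Steps 1 and 2 also hold for complex $\omega$. For small $\varepsilon$, all pre-activations stay in the strip $|\operatorname{Im}z|\le1$, where $\sigma$ is holomorphic and its first three derivatives are bounded.

*Step 1: the second-order term.* Forward induction in (2), and backward induction for $b$, give

$$
\Delta_i=O(\varepsilon),\qquad (\mathbb E_v|\Delta|^2)^{1/2}=O(\kappa+\rho),\qquad b_j=\alpha_j(\beta_u+O(\varepsilon))\quad(j\in I_u).
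$$

In the sum in (2), the contributions of $\omega_{ij}$ and of $r_j$ are $O(\varepsilon(\kappa+\rho))$. Therefore

$$
\Delta_i=\sum_up_{iu}h_u+t_v+O(\varepsilon(\kappa+\rho)),\qquad
t_v=\sum_u\mu_{vu}h_u+\sum_{u\text{ hidden}}w_{vu}g_u\mathbb E_u\Delta .
$$

Averaging over $i$ and using induction over the layers gives $t_v=O(\kappa+\varepsilon\rho)$. Since $p$ has average zero,

$$\mathbb E_v\Delta^2=\mathbb E_v\Big(\sum_up_{iu}h_u\Big)^2+O(\kappa^2+\varepsilon\rho^2).$$

Insert $r_i=\frac12\sigma''(z_v)\Delta_i^2+O(\varepsilon|\Delta_i|^2)$ into Lemma 3. This yields

$$
f_\theta-f^*=A+\sum_{v\text{ hidden}}B_v+O(\kappa^2+\varepsilon\rho^2),\qquad
B_v=\tfrac12\sigma''(z_v)\beta_v\,\mathbb E_v\Big(\sum_up_{iu}h_u\Big)^2. \tag{4}
$$

If $k_v=1$, then $B_v=0$. Hence $B:=\sum_vB_v$ lies in $\mathcal Q_k$.

*Step 2: the structure of $A$.* Decompose the functions on each $I_u$ into constants and functions of average zero. The block of $W$ from $I_u$ to $I_v$, and the vector $(\xi_{iu})_{i\in I_v}$, take the forms

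$$\begin{pmatrix}w_{vu}+\mu_{vu}&q\\ p&\gamma\end{pmatrix},\qquad \begin{pmatrix}\mu_{vu}\\ p\end{pmatrix},$$

where $q$ and $\gamma$ act by weighted averaging.

The coefficient of a path feature in $A$ is the product of these blocks along the path, applied to this vector. The output has only a constant component. Thus each term of the product consists of target weights and one or more scalar factors of the form

$$\mu\qquad\text{or}\qquad q\,\gamma\cdots\gamma\,p ,$$

possibly with no $\gamma$. Call these factors *excursions*. Their sizes are $O(\kappa)$ and $O(\varepsilon\rho)$ respectively. In particular,

$$A=\sum_{v,u}\mu_{vu}h_ug_v\beta_v+O(\kappa^2+\varepsilon\rho). \tag{5}$$

*Step 3: absorbing the error.* Now let $\theta$ be real. Apply (1) with $\psi_\pi=\frac12w_\pi\mathbb E_v(\sum_up_{iu}h_u)^2$. The $h_u$ of one layer are linearly independent, so

$$\int_\Omega\mathbb E_v\Big(\sum_up_{iu}h_u\Big)^2\ge c\sum_{i\in I_v}\sum_u\alpha_ip_{iu}^2 .$$

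Some path from each $v$ has $w_\pi\ne0$. Consequently,

$$\|A\|+\rho^2\le C\|A+B\|. \tag{6}$$

The functions $h_ug_v\beta_v$ are nonzero combinations of disjoint sets of path features, so they are independent. For small $\varepsilon$, (5) gives $\kappa\le C(\|A\|+\varepsilon\rho)$. Since $\|A\|=O(\varepsilon)$, we obtain

$$\kappa^2+\varepsilon\rho^2\le C\varepsilon\|A+B\|. \tag{7}$$

Equations (4), (6) and (7) prove (i). ∎

**Proof of Proposition 1(ii).** For $i\in I_v$, write $b_i=\sum_\pi c_{i\pi}g_\pi$. Here $c_{i\pi}$ is the sum of the weight products over all paths of the wide network that start at $i$ and lie over $\pi$. By coherence, these products have a common sign depending only on $\pi$. Thus the numbers $\lambda_i=\sum_\pi|c_{i\pi}|$ satisfy

$$|b_i|\le\lambda_i,\qquad \lambda_j=\sum_i\lambda_i|W_{ij}| .$$

Coherence also gives $\sum_{j\in I_u}|W_{ij}|\le|w_{vu}|+\varepsilon$.

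Define $\zeta_i=a_i+\sum_{j\text{ hidden}}W_{ij}g_j\zeta_j$. Both $\Delta_i$ and $\zeta_i$ are $O(\varepsilon)$. For $i$ in layer $l$, the function $\zeta_i$ lies in the fixed space $\mathcal P_l\subset\mathbb F_{l-1}$ spanned by the products $h_ug_{v_j}\cdots g_{v_{l-1}}$, with $1\le j\le l$ and $u\in V_{j-1}^+$.

Subtracting the recursion for $\zeta$ from (2) gives, for $l\ge2$,

$$\sum_{i\text{ in layer }l}\lambda_i|\Delta_i-\zeta_i|\le\sum_{j\text{ in layer }l-1}\lambda_j\big(|\Delta_j-\zeta_j|+|r_j|\big).$$

In layer 1 we have $\Delta_i=\zeta_i$. With sums over all hidden neurons, it follows that $\sum\lambda_i|\Delta_i-\zeta_i|\le C\sum\lambda_i\Delta_i^2$. Hence

$$\sum\lambda_i|\Delta_i^2-\zeta_i^2|\le C\varepsilon\sum\lambda_i\Delta_i^2 .$$

Put $\varrho^2=\sum\lambda_i\|\zeta_i\|^2$. For small $\varepsilon$ we get $\sum\lambda_i\Delta_i^2\le2\varrho^2$. Lemma 3 now gives $f_\theta-f^*=A+B+O(\varepsilon\varrho^2)$, where

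$$B=\sum_{v,\pi}\sigma''(z_v)g_\pi\psi_\pi,\qquad \psi_\pi=\tfrac12\sum_{i\in I_v}c_{i\pi}\zeta_i^2 .$$

Each $\psi_\pi$ is a sum of squares up to sign. Integrating over $\Omega$ and using equivalence of norms on $\mathcal P_l$ gives $\varrho^2\le C\sum_\pi\|\psi_\pi\|$. Both estimates follow from (1).

The paths from layer $l$ contribute to $B$ an element of a fixed space of dimension at most $m_l\cdots m_L\binom{\dim\mathcal P_l+1}{2}$. This is at most $N_{\rm path}^2$, because $m_l\cdots m_L\dim\mathcal P_l\le N_{\rm path}$. Let $\mathcal Q'$ be the sum of these $L-1$ spaces. ∎

### A.3 Generalization and training

**Proof of Theorem 1.** Let $\mathcal Q$ be the space $\mathcal Q_k$ when all $k_v\ge2$. Take $\mathcal W=\mathcal P+\mathcal Q$ in case (i), and $\mathcal W=\mathcal P+\mathcal Q'$ in case (ii). By (F1), for almost every $S$ there is $C_S$ such that $\|F\|\le C_S\|F\|_S$ on $\mathcal W$.

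Put $e=f_\theta-f^*$ and $F=A+B$. Proposition 1 gives $\|e-F\|\le C\varepsilon_0\|F\|$. For sufficiently small $\varepsilon_0$,

$$\|e\|\le2\|F\|,\qquad \|F\|\le2C_S\|e\|_S. \tag{8}$$

This proves the theorem. ∎

**Proof of Proposition 2.** Let $0<\tau\le1/(4L)$ and $\varphi_l=\frac12+\tau l$. On a block from layer $l-1$ to layer $l$, let $\Lambda$ act on the components in (3) by

$$(\mu,\ p,\ q,\ \gamma)\longmapsto\big(\mu,\ \varphi_l\,p,\ (1-\varphi_{l-1})\,q,\ \tau\gamma\big).$$

For an equal splitting, the four components are orthogonal in the Euclidean inner product. So $\Lambda$ is symmetric, with spectrum in $[\tau,1]$.

For complex $|t|\le1$, put $\theta^t=\theta_\alpha+\exp(t\Lambda)(\theta-\theta_\alpha)$. This changes $\varepsilon,\kappa,\rho$ by at most constant factors.

Every excursion is multiplied by exactly $\exp(t)$. This is clear for $\mu$. If $p$ enters layer $l$ and $q$ leaves layer $l'$, the exponent of $q\gamma\cdots\gamma p$ is

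$$\varphi_l+(l'-l)\tau+(1-\varphi_{l'})=1 .$$

The terms of $A$ with at least two excursions are $O((\kappa+\varepsilon\rho)^2)$. Applying (4) to $\theta^t$ therefore gives

$$f_{\theta^t}-f^*=\exp(t)A+\sum_{l<L}\sum_{v\in V_l}\exp(2\varphi_lt)B_v+O(\kappa^2+\varepsilon\rho^2).$$

The remainder is holomorphic in $t$. By Cauchy's estimate, its derivative at $0$ satisfies the same bound. We have $2\varphi_l=1+O(\tau)$ and $B_v=O(\rho^2)$. Thus (4), (6) and (7) give

$$\frac{d}{dt}f_{\theta^t}\Big|_{t=0}=e+O\big((\tau+\varepsilon)\|A+B\|\big).$$

By (8), the last term has norm at most $\frac12\|e\|_S$ once $\tau$ and $\varepsilon_0$ are small. Taking the empirical inner product with $e$ yields

$$\langle\nabla R_S(\theta),\Lambda(\theta-\theta_\alpha)\rangle\ge\tfrac12\|e\|_S^2=R_S(\theta).\qquad∎$$

**Proof of Theorem 2.** Let $G(\theta)=\langle\theta-\theta_\alpha,\Lambda(\theta-\theta_\alpha)\rangle$ and $U=\{G<\tau\varepsilon_0^2/K^2\}$. Since $\|\cdot\|_\alpha\le K|\cdot|$, Theorem 1(i) and Proposition 2 apply on $U$. Take $c<\sqrt\tau\,\varepsilon_0$. Then the initial point lies in $U$ and has $G\le s^2$.

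(i) Along gradient flow in $U$ we have $\dot G\le-2R_S$. The flow therefore stays in $U$, and $\int_0^\infty R_S\,dt\le s^2/2$. Since $R_S$ is nonincreasing, $R_S(\theta(t))\le s^2/(2t)$. Now apply Theorem 1.

(ii) On $U$ we have $W_{ij}=O(1/k_u)$ for $j\in I_u$. Backward induction gives $\partial f_\theta/\partial Z_i=O(1/k_v)$ for $i\in I_v$. Each block contributes $O(k_u/k_v)$ to $|\nabla_\theta f_\theta|^2$, so $|\nabla_\theta f_\theta|^2\le CK$ and $|\nabla R_S|^2\le CKR_S$. After decreasing $c$,

$$G(\theta_{t+1})\le G(\theta_t)-2\eta R_S(\theta_t)+C\eta^2KR_S(\theta_t)\le G(\theta_t)-\eta R_S(\theta_t).$$

The iterates stay in $U$. Sum over $t$ and apply Theorem 1.

(iii) The stochastic gradient is unbiased and has second moment at most $CKR_S$. So the last inequality holds in conditional expectation until the first exit from $U$. The stopped process $G(\theta_t)$ is a nonnegative supermartingale. By the maximal inequality, the exit probability is at most $(Ks/c)^2$. The sum of the losses before the exit has finite expectation. Hence $R_S(\theta_t)\to0$ almost surely on the event of no exit, and Theorem 1 applies. ∎

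### A.4 Sample size thresholds

**Lemma 4 (instability).** *Let $\mathcal E$ be a set of perfect minima in which the points with $\dim T(\theta)>n$ are dense. For almost every $S$, no point of $\mathcal E$ is stable.*

**Proof.** Choose a countable dense set of such points. By (F1), for almost every $S$, evaluation maps $T(\theta)$ onto $\mathbb R^n$ at each of them, with nonzero kernel.

Near such a point, the implicit function theorem shows that the global minima form a manifold. Its tangent space consists of all parameter directions in which the derivative of $f_\theta$ vanishes on $S$. One of these derivatives is a nonzero function. So the manifold contains imperfect minima arbitrarily close to $\theta$. By density, the same holds at every point of $\mathcal E$. ∎

**Proof of Theorem 3.** For arbitrary $\theta$, define

$$\mathcal B_l=\operatorname{span}\{g_ib_i: i\text{ in layer }l\},\qquad \widehat T(\theta)=\bigoplus_{l=1}^L\ \bigoplus_{u\in V_{l-1}^+}h_u\mathcal B_l\subset\mathcal P .$$

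The sum is direct by Lemma 2. We have $A(\theta)\in\widehat T(\theta)$, and $\widehat T(\theta)=T(\theta)$ on $\mathcal M_k$. Lemma 2 also gives

$$\dim\mathcal B_l=\sum_{v\in V_l}\dim\operatorname{span}\{b_i:i\in I_v\}\le\sum_{v\in V_l}\min(k_v,\dim\mathcal B_{l+1}).$$

Thus $\dim\widehat T(\theta)\le N(k)$ everywhere.

Equality is attained on $\mathcal M_k$. To see this, choose the weights from the output downward. The outgoing weight vectors of the copies of $v$ are arbitrary, subject only to their sum being fixed. So the $b_i$, $i\in I_v$, can be any elements of $\mathcal B_{l+1}$ with sum $\beta_v$. Since $\beta_v\ne0$, they can be chosen to span a space of dimension $\min(k_v,\dim\mathcal B_{l+1})$.

The generators of $\widehat T$ depend polynomially on $\theta$. Hence $\dim T=N(k)$ on a dense subset of $\mathcal M_k$, and Lemma 4 proves (ii).

For (i), choose points $\theta^{(t)}\in\mathcal M_k$ with $\dim T(\theta^{(t)})=N(k)$ that converge to the equal splitting $\theta_\alpha$. Passing to a subsequence, $\widehat T(\theta^{(t)})$ converges in the Grassmannian of $\mathcal P$ to a space $T_\infty$. By (F1), evaluation at almost every $S$ is injective on $T_\infty+\mathcal Q_k$.

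The dimension of $\widehat T$ is maximal at $\theta^{(t)}$, so $\widehat T$ is continuous there. Fix $\delta>0$. For large $t$ and all $\theta$ in a neighborhood of $\theta^{(t)}$, we have $\|\theta-\theta_\alpha\|_\alpha\le\delta$, and there is $A'\in T_\infty$ with $\|A-A'\|\le\delta\|A\|$. For small $\delta$, Proposition 1(i) gives

$$\|f_\theta-f^*-F\|\le C\delta\|F\|,\qquad F=A'+B\in T_\infty+\mathcal Q_k .$$

If $\delta$ is small enough, (8) follows in this neighborhood. So $\theta^{(t)}$ is stable for all large $t$. Finally, there are only countably many $k$, so one null set suffices. ∎

**Proof of Theorem 4(i).** In each hidden layer, make all additional neurons copies of a single target neuron. Then $D_l\le D_{l+1}+m_l-1$, so $D_l\le\bar D_l$. It follows that $N(k)+N_{\rm quad}(k)\le N_+$. Apply Theorem 3(i) and (F2). ∎

**Proof of Theorem 4(ii).** By Lemma 4, it suffices to approximate an arbitrary perfect minimum $\theta$ by perfect minima with $\dim T\ge N_-$.

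In this proof, $b_i=\partial f_\theta/\partial H_i$ and $\delta_i=\sigma'(Z_i)b_i$ are the true backpropagated signals, with $\delta_o=1$. Let $\mathcal B_l$ be the span of the $\delta_i$ in layer $l$. Each $b_i$ is a real combination of products having a factor $1$ or $\sigma'(Z)$ in each later hidden layer.

*Step 1: the target neurons are present.* Apply Lemma 1 to the target and the wide network placed side by side. In each layer, $1$ and the distinct nonconstant neurons, taken up to sign, are linearly independent.

Suppose each $z_v$, $v\in V_{l+1}$, occurs up to sign in layer $l+1$ of the wide network. This holds at the output. Each $h_u$, $u\in V_l$, has a nonzero coefficient in some $z_v$. So $\pm h_u$ occurs in layer $l$, and hence so does $\pm z_u$. By downward induction, every target neuron occurs.

Group the neurons of each hidden layer into classes: one for each nonconstant function up to sign, and one for all constant neurons. Changing the sign of a neuron together with its outgoing weights preserves $f_\theta$ and $T(\theta)$. We may therefore assume that the members of a nonconstant class are equal, and that they equal the target neuron in the case of a target class.

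*Step 2: each target class contains a neuron with $\delta_i\ne0$.* For a nonconstant class $J$,

$$\sum_{j\in J}b_j=\sum_i\Big(\sum_{j\in J}W_{ij}\Big)\delta_i .$$

The inner sum is the coefficient of the function of $J$ in $Z_i$. It depends only on the class of $i$, and it vanishes if $i$ is constant.

Iterating, we express $\sum_{j\in J}b_j$ as a sum over chains of nonconstant classes. Each term is a product of these coefficients times a product of gates, and the products of gates are independent by Lemma 1. For a target class, some chain of target classes has coefficient $w_\pi\ne0$. So the sum is nonzero. This argument applies at every perfect minimum.

*Step 3: many classes or a large class.* Suppose a hidden layer has at least $N_-$ nonconstant classes. Multiplying their functions by a nonzero $\delta_i$ of the next layer gives $N_-$ independent elements of $T(\theta)$, and we are done.

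Otherwise, each hidden layer has at most $N_-$ classes. By the assumption on the width, it has a class with more than $\bar D_1$ members.

*Step 4: perturbation.* We arrange $\dim\mathcal B_l\ge\bar D_l$ for $l=L-1,\dots,1$, starting from $\dim\mathcal B_L=1$.

Select $\bar D_{l+1}$ members of the large class in layer $l$. Since $\dim\mathcal B_{l+1}\ge\bar D_{l+1}$, an arbitrarily small change of their outgoing weights makes their $b_j$ linearly independent. Compensate for this change in the outgoing weights of one further member. For the constant class, compensate in the next biases instead. No pre-activation changes, and no $\delta_i$ in a later layer changes.

The large class now contributes at least $\bar D_{l+1}$ dimensions to $\mathcal B_l$. By Step 2, at least $m_l-1$ other target classes contribute at least one dimension each. By Lemma 1, the contributions of different classes are independent. Hence

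$$\dim\mathcal B_l\ge\bar D_{l+1}+m_l-1=\bar D_l .$$

*Step 5: counting.* At the resulting perfect minimum, $T$ contains $h_u\mathcal B_l$ for every $l$ and every $u\in V_{l-1}$. It also contains one nonzero bias derivative $\delta_i$ for each hidden target neuron and for the output.

The products occurring in $h_u\mathcal B_l$ are identified by the factor $h_u$. The products occurring in the bias derivatives have no such factor. They are identified by their lowest gate, or by the absence of gates for the output. By Lemma 1, all these spaces form a direct sum. Therefore

$$\dim T\ge\sum_{l=1}^L\big(m_{l-1}\bar D_l+m_l\big)=N_- .\qquad∎$$
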